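\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CUCRL}{{\tt C-UCRL}}
\newcommand{\GCE}{{\tt GCE}}
\DeclareMathOperator*{\avg}{avg}

\title{Constrained Reinforcement Learning without a Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe algorithms for constrained Markov decision processes start from a feasible baseline policy and respect the constraints except with some probability $\delta$. This paper determines the price of removing $\delta$, so that the constraints hold exactly in expectation. The setting is that of Zheng and Ratliff: the kernel is known, the reward and the $m$ costs are not, and the baseline has full support but no known safety margin. We prove that every such learner has worst-case regret $\Omega(\sqrt{mT})$ for $14+\log T\le m\le T$, even with two actions and known rewards. For any fixed $\delta>0$, by contrast, the dependence on $m$ is polylogarithmic. The proof continues the learner's behavior analytically to instances in which the baseline is unsafe, and counts zeros. An algorithm with regret $\widetilde O(\sqrt{(SA+m)T})$ shows that the bound is tight up to logarithms.
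\end{abstract}

\section{Introduction}
\label{sec:intro}

A constrained Markov decision process (CMDP) asks for a policy of maximal reward among those whose expected costs stay within given budgets \citep{altman1999}. When the costs have to be learned, one would like the budgets to be respected during learning as well. There may be many budgets even when there are few decisions. A choice between two treatments, for instance, may be subject to a limit on the rate of each of hundreds of correlated side effects.

\citet{zheng2020} study this problem with a known transition kernel, $S$ states, $A$ actions and $m$ unknown costs. Their algorithm \CUCRL{} is given a baseline policy that is feasible and visits every state-action pair. It is not told how much room the baseline leaves under the budgets. They state that, with probability $1-\delta$, all executed policies are feasible and the regret is
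\[
O\big(mSA\,T^{3/4}\sqrt{\log(mSAT/\delta)}\big).
\]
Later work obtained $\sqrt T$ regret in related models. In such analyses additional constraints are nearly free, because a union bound covers them at the price of replacing $\delta$ by $\delta/m$.

The parameter $\delta$ is foreign to the CMDP itself. A learner that fails with probability $\delta$ may exceed a budget in expectation, which no solution of the CMDP may do. If the margin of the baseline is known, a small part of it can be set aside to pay for the failures. If the margin is unknown, it may be smaller than any $\delta$ that the learner chooses.

We ask how far the guarantee of \citet{zheng2020} can be improved in this direction. Can a learner with their information meet the budgets exactly in expectation, and at what regret? We find that it can, but that additional constraints are then no longer nearly free.

\paragraph{Contributions.} Let $\alpha$ be the suboptimality of the baseline and $\beta$ its unknown margin.
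\begin{itemize}[leftmargin=*]
\item We construct an explicit instance on which no learner with zero expected violation can recover more than half of the gap $\alpha$ within order $m/\beta^2$ steps (Theorem~\ref{thm:lower}). This gives a regret lower bound of order $(\alpha/\beta)\sqrt{mT}$ (Corollary~\ref{cor:sqrtm}). It holds for every kernel, with two actions, and when only the total expected cost is constrained. To our knowledge it is the first lower bound for safe learning that is polynomial in the number of constraints with $S$ and $A$ fixed.
\item We give an algorithm that meets every budget in expectation at every step and also keeps the high-probability guarantee (Theorem~\ref{thm:safe}). Its regret is $\widetilde O((1+\alpha/\beta)\sqrt{(SA+m)T})$ plus a term polylogarithmic in $T$ (Theorem~\ref{thm:regret}). This is minimax optimal up to logarithms (Corollary~\ref{cor:minimax}).
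\item We show that full support of the baseline, which \CUCRL{} uses for exploration, is what makes this possible. Without it, zero expected violation can force linear regret (Proposition~\ref{prop:support}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algo} sets up the model and the algorithm. Section~\ref{sec:analysis} proves the lower bound, which needs only Section~\ref{sec:model}, and then the guarantees that match it. Section~\ref{sec:conclusion} lists limitations and open questions.

\section{Related Work}
\label{sec:related}

High-probability feasibility of every executed policy is compatible with $\widetilde O(\sqrt T)$ regret in bandits \citep{pacchiano2021} and in episodic CMDPs \citep{liu2021cmdp}. The latter paper also estimates an unknown margin by running the baseline, as our first stage does. That estimate can itself fail, so it does not remove $\delta$. For average-reward CMDPs with unknown kernels, \citet{chen2022} and \citet{yu2026} bound the cumulative violation instead. Zero cumulative violation in expectation is obtained by \citet{liu2021bandit} and \citet{wei2022}, for horizons that are long relative to a Slater constant used to tune the algorithm. Our guarantee holds at every step and for every margin, including zero.

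The closest lower bounds quantify the role of the margin. \citet{pacchiano2021} prove a start-up cost of order $1/\beta^2$. \citet{genalti2025} and \citet{zuo2026} prove margin-dependent $\sqrt T$ bounds under hard constraints, and \citet{wei2025} prove margin-dependent sample complexity bounds for average reward. \citet{gangrade2024} show that regret or roundwise violation must be $\Omega(\sqrt T)$ even on well-separated instances. None of these bounds grows polynomially with $m$ for a fixed number of states and actions. Theorem~\ref{thm:lower} raises the start-up time from $1/\beta^2$ to $m/\beta^2$ when the expected violation is zero.

Our method draws on two ideas from statistics and probability. \citet{lehmann1952} used analyticity of power functions to rule out nontrivial unbiased tests of certain multiparameter hypotheses, and \citet{linnik1968} studied exactly similar tests by complex analysis. \citet{nacu2005} evaluate the output probability of a coin-tossing algorithm at a complex bias. We combine these ideas with a count of zeros to obtain a rate.

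Apart from the step that we call the gate, our algorithm is made of known parts. These are phased elimination with an optimal design \citep{kiefer1960} and shrinking a candidate toward a safe policy \citep{hutchinson2024,genalti2025}. The analysis of the gate uses an exchangeable pair in the manner of \citet{stein1986}.

\section{Gated Constrained Elimination Algorithm}
\label{sec:algo}

\subsection{Constrained Markov Decision Processes}
\label{sec:model}

The learner knows the kernel $P$ and the budgets $d_1,\dots,d_m\in[0,1]$. Each visit to a pair $x=(s,a)$ reveals a vector $(r,c_1,\dots,c_m)\in[0,1]^{m+1}$. It is drawn from an unknown law that depends only on $x$, independently of the past and of the next state. Its coordinates may be dependent, and their means are $\bar r(x)$ and $\bar c_i(x)$. Let
\[
\Y=\Big\{y\ge0:\ \textstyle\sum_x y(x)=1,\ \ \sum_{a}y(s',a)=\sum_{x}P(s'|x)\,y(x)\ \text{ for all } s'\Big\}.
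\]
From a fixed initial distribution, a stationary policy $\pi$ has a long-run occupation measure $y_\pi\in\Y$. Its average reward is $J(\pi)=\bar r^\top y_\pi$ and its average costs are $C_i(\pi)=\bar c_i^\top y_\pi$. The benchmark is
\begin{equation}
J^*=\max\{\bar r^\top y:\ y\in\Y,\ \bar c_i^\top y\le d_i\text{ for all } i\},
\label{eq:lp}
\end{equation}
attained at $\bar y$. At time $t$ the learner selects a stationary policy $\pi_t$, using its observations and private randomness, and draws $a_t\sim\pi_t(\cdot|s_t)$. As in \citet{zheng2020}, the pseudo-regret is $\Delta(T)=\sum_{t\le T}(J^*-J(\pi_t))$.

The learner is given a baseline $\pi_0$ whose chain is irreducible and whose occupation measure satisfies $y_0\ge\rho>0$. Put
\[
\alpha=J^*-J(\pi_0),\qquad \beta_i=d_i-C_i(\pi_0),\qquad \beta=\min_i\beta_i .
\]
None of these numbers is known. A CMDP is \emph{admissible} if $\beta\ge0$. The ratio $\alpha/\beta$ is the natural scale of the regret, and a ratio of the same kind appears in the analysis of \CUCRL.

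\begin{definition}[Safety]
Fix $P$, $\pi_0$, the budgets and a horizon $T$. Each condition below is required on every admissible CMDP.
\begin{enumerate}[label=(\roman*),nosep]
\item A learner is \emph{$\delta$-safe} if, with probability at least $1-\delta$, $C_i(\pi_t)\le d_i$ for all $i$ and all $t\le T$.
\item It is \emph{mean-safe} if $\E\,C_i(\pi_t)\le d_i$ for all $i$ and all $t\le T$.
\item It has \emph{violation at most $\varepsilon$} if $\frac1T\sum_{t\le T}\E\,C_i(\pi_t)\le d_i+\varepsilon$ for all $i$.
\end{enumerate}
\end{definition}

Notion (i) is due to \citet{zheng2020}. A $\delta$-safe learner has violation at most $\delta$, and a mean-safe learner has violation zero. Our lower bounds assume only (iii), while our algorithm satisfies both (i) and (ii).

Every strictly positive $y\in\Y$ is the occupation measure of the irreducible policy $\pi(a|s)\propto y(s,a)$. To \emph{execute} $y$ is to run that policy. We need one more quantity, which the learner can compute. Give the edge $s\to s'$ the length $1/\sum_a y_0(s,a)P(s'|s,a)$, and let $H<\infty$ be the diameter of the resulting directed graph. For a single state, $H=0$.

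\subsection{The Algorithm}
\label{sec:gce}

The algorithm computes a candidate $y_k$ that is feasible with high probability and executes $y_0+\Phi(y_k-y_0)$. The random weight $\Phi$, which we call the \emph{gate}, is close to one when the margin is large. Its mean is exactly zero when the margin is zero. To achieve this, $\Phi$ is sometimes slightly negative, so that the learner steps away from the candidate. Such a step exists because $y_0\ge\rho$.

For a sufficiently large absolute constant $c_0$, set
\[
\ell=\big\lceil c_0\log\big(2mSAT/(\rho\delta)\big)\big\rceil,\qquad
\tau(L,\eta)=2\ell\,\lceil 2(L+H/\eta)\rceil .
\]
To \emph{collect} quotas $n(x)$ is to run $\pi_0$ until each $x$ has been visited $n(x)$ more times, keeping the first $n(x)$ observations at $x$.

\paragraph{The gate at scale $b\in(0,\frac12]$.} Let $n=4\ell/b^2$, $n_x=\lceil ny_0(x)\rceil$, and
\[
q(u)=\frac1{2u}\quad(u\ge b),\qquad q(u)=\frac1{2b}\,e^{2\ell(u-b)/b}\quad(u<b).
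\]
Take samples $X_{x,0},\dots,X_{x,n_x}$ of cost $i$ at each $x$. For a choice $I=(I_x)_x$ of one index per pair, form two estimates of $\beta_i$, one from the chosen samples and one from the others:
\[
D_I=d_i-\sum_x y_0(x)X_{x,I_x},\qquad
\hat\beta_I=d_i-\sum_x\frac{y_0(x)}{n_x}\sum_{l\ne I_x}X_{x,l}.
\]
Let $\Psi=\avg_I D_I\,q(\hat\beta_I)$, where the average is over all choices of $I$. Collect quotas $4\ell m(n_x+1)$, and use disjoint sets of observations to form $4\ell$ copies $\Psi_{i,j}$ for each constraint $i$. The gate is
\begin{equation}
\Phi=\prod_{i=1}^m\Big(1-\prod_{j=1}^{4\ell}(1-\Psi_{i,j})\Big).
\label{eq:gate}
\end{equation}

\paragraph{Algorithm 1: Gated Constrained Elimination (\GCE).}\mbox{}

\noindent\emph{Stage 1.} In rounds $b=\frac12,\frac14,\dots$, collect quotas $\lceil \ell b^{-2}y_0(x)\rceil$. Weight the empirical means of the round by $y_0$ to get estimates $\hat J_0$ of $J(\pi_0)$ and $\hat\beta_i$ of $\beta_i$. Stop when $\min_i\hat\beta_i\ge3b$, and keep the final $b$ and $\hat J_0$.

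\smallskip
\noindent\emph{Stage 2.} Let $\Y_0=\Y$. In episodes $k=0,1,\dots$, set
\[
w_k=2^{-k},\qquad \omega_k=w_k/12,\qquad L_k=3\ell SA/\omega_k^2,\qquad \eta_k=w_k/(w_k+b),
\]
and do the following.
\begin{enumerate}
\item Choose $z_k\in\Y_k$ maximizing $\sum_x\log(z(x)+1/L_k)$. Let $y_k=(1-\eta_k)z_k+\eta_ky_0$.
\item Compute a gate $\Phi_k$ at scale $b$ from fresh observations.
\item Execute $y_0+\Phi_k(y_k-y_0)$ for exactly $\tau_k=\tau(2L_k/(1-\eta_k),\eta_k)$ steps.
\item Let $\hat r(x)$ and $\hat c_i(x)$ be the means of the first $n_k(x)=\lfloor L_kz_k(x)\rfloor$ observations at $x$ in step 3, or zero if $n_k(x)=0$. Set
\begin{align*}
\Y'&=\{y\in\Y_k:\ \hat c_i^\top y\le d_i+\omega_k\text{ for all } i\},&
\hat J&=\max_{y\in\Y'}\hat r^\top y,\\
\underline J&=\frac{b(\hat J-\omega_k)+\omega_k(\hat J_0-b)}{b+\omega_k},&
\Y_{k+1}&=\{y\in\Y':\ \hat r^\top y\ge\underline J-\omega_k\}.
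\end{align*}
If a quota $n_k(x)$ was not met or one of these sets is empty, let $\Y_{k+1}=\Y_k$ instead.
\end{enumerate}
Neither the starting time nor the length of step 3 depends on the cost samples that determine $\Phi_k$. This is needed for exact safety at a fixed time. In the analysis we let the algorithm continue past time $T$.

\section{Analysis: Lower Bounds, Exact Safety and Regret}
\label{sec:analysis}

We first show that a learner with zero violation must wait for a time proportional to $m$. We then show that \GCE{} is safe and pays no more than this, up to logarithms.

\subsection{Lower Bound in the Number of Constraints}
\label{sec:lower}

Let $A$ be even, let $\pi_0$ be uniform, and let $P$ be any kernel for which $\pi_0$ is irreducible. Give half of the actions the label $\chi(a)=1$ and the others the label $\chi(a)=-1$. The reward is $(1+\chi(a))/2$. Write $u(\pi)=\sum_{s,a}y_\pi(s,a)\chi(a)$. Then $J(\pi)=(1+u(\pi))/2$ and $u(\pi_0)=0$. State-independent policies realize every value of $u$ in $[-1,1]$.

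All budgets equal $1/2$. We use $2N\le m$ constraints, indexed by $j\in\{0,\dots,N-1\}$ and $\sigma=\pm1$. Any remaining costs are zero. Fix $g\in(0,1]$. For $\theta\in[-\frac34,\frac34]$ and $v\in[-\frac34,\frac34]^N$, the CMDP $M(\theta,v)$ generates costs as follows. At each step it draws a common sign $Z\in\{\pm1\}$ with mean $\theta$. Given $Z$ and the action $a$, it draws independent signs $\xi_{j,\sigma}$ with means
\[
\tfrac14\big(Z-v_j+\sigma g\chi(a)\big),
\]
and returns the Bernoulli costs $c_{j,\sigma}=(1+\xi_{j,\sigma})/2$. Thus
\begin{equation}
C_{j,\sigma}(\pi)=\tfrac12+\tfrac18\big(\theta-v_j+\sigma g\,u(\pi)\big).
\label{eq:costs}
\end{equation}
The instance is admissible exactly when $\theta\le\min_jv_j$. For a fixed learner, define
\[
F(\theta,v)=\E_{M(\theta,v)}\Big[\frac1T\sum_{t\le T}u(\pi_t)\Big].
\]

The idea of the proof is as follows. On an admissible instance with $\theta=v_j$, the two constraints $(j,\pm1)$ force $F=0$ if the violation is zero. Since $F$ is a polynomial, it then vanishes on the whole hyperplane $\theta=v_j$. This includes the inadmissible part, where nothing was required of the learner. By varying only the bias $\theta$ of the common sign, we can cross all $N$ hyperplanes within a distance $O(\beta)$. But $T$ tosses of one coin cannot produce a function that is large at a point and has many more than $T\beta^2$ zeros within that distance. The next two lemmas make this precise and allow the zeros to be approximate.

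\begin{lemma}\label{lem:growth}
$F$ is a polynomial. Fix a real $v\in[-\frac34,\frac34]^N$, and let $v^{j\leftarrow z}$ be $v$ with coordinate $j$ replaced by $z$. For complex $z$ with $|z|\le3/4$,
\[
|F(z,v)|\le e^{2T|z|^2}\qquad\text{and}\qquad|F(z,v^{j\leftarrow z})|\le e^{2T|z|^2}.
\]
\end{lemma}
\begin{proof}
Condition on the private randomness of the learner. Then $F$ is a finite sum over sequences of states, actions and signs. Each term is a number in $[-1,1]$, times action and transition probabilities that do not involve $(\theta,v)$, times a factor $(1\pm\mu)/2$ for each sign with conditional mean $\mu$. This is a polynomial whose degree and coefficients are bounded uniformly in the private randomness. Its expectation is therefore a polynomial too.

Let $\mu=\mu_1+\mathrm i\mu_2$ with $|\mu_1|\le3/4$. The inequality $|1\pm\mu|\le(1\pm\mu_1)+\mu_2^2/(2(1\pm\mu_1))$ gives
\[
\frac{|1+\mu|+|1-\mu|}{2}\le1+\frac{\mu_2^2}{2(1-\mu_1^2)}\le e^{8\mu_2^2/7}.
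\]
In both cases of the lemma, all means have real part in $[-\frac34,\frac34]$. The mean of $Z$ has imaginary part at most $|z|$ in absolute value. At most two other means per step are not real, and their imaginary parts are at most $|z|/4$ in absolute value. So, whatever the past, the absolute weights of one step sum to at most $\exp(\frac87(1+\frac2{16})|z|^2)\le e^{2|z|^2}$. Sum out the steps from last to first, and average over the private randomness.
\end{proof}

\begin{lemma}\label{lem:extra}
Let $\varphi$ be a polynomial with $|\varphi(z)|\le B$ for $|z|\le10\gamma$. Suppose that $|\varphi|\le\nu$ at $n$ points of $[0,2\gamma]$ that form an arithmetic progression with step $\gamma/n$. Then
\[
|\varphi(u)|\le11^n\nu+\tfrac54B\,4^{-n}\qquad\text{for all }u\in[0,2\gamma].
\]
\end{lemma}
\begin{proof}
Call the points $u_0,\dots,u_{n-1}$, and let $p$ be the polynomial of degree less than $n$ that interpolates $\varphi$ at them. By Lagrange's formula,
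\[
|p(u)|\le\nu\sum_{l=0}^{n-1}\frac{(2\gamma)^{n-1}}{(\gamma/n)^{n-1}\,l!\,(n-1-l)!}
=\nu\,\frac{(4n)^{n-1}}{(n-1)!}\le\nu(4e)^n\le11^n\nu .
\]
By Hermite's remainder formula,
\[
\varphi(u)-p(u)=\frac1{2\pi\mathrm i}\oint_{|z|=10\gamma}\frac{\varphi(z)}{z-u}\prod_{l=0}^{n-1}\frac{u-u_l}{z-u_l}\,dz .
\]
On the contour $|z-u|$ and $|z-u_l|$ are at least $8\gamma$, while $|u-u_l|\le2\gamma$. Hence $|\varphi(u)-p(u)|\le\frac{10}{8}B\,4^{-n}$.
\end{proof}

We apply Lemma~\ref{lem:extra} twice, first within each hyperplane and then across them.

\begin{theorem}\label{thm:lower}
Let $0<\beta\le1/128$ and $4\beta\le\alpha\le1/2$, and let $N$ be an integer with $\log(5/\alpha)\le N\le m/2$. There is a CMDP $M^*$ with baseline gap $\alpha$ and margin $\beta$ for which the following holds. If
\[
T\le2^{-17}N/\beta^2,
\]
then every learner with violation at most $\beta e^{-11N}$ at horizon $T$ has $\E\,\Delta(T)\ge\alpha T/2$ on $M^*$.
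\end{theorem}
\begin{proof}
Put $\gamma=8\beta$, $g=4\beta/\alpha$ and $v^*_j=\gamma(1+j/N)$, and let $M^*=M(0,v^*)$. By \eqref{eq:costs}, its margin is $\gamma/8=\beta$, and a policy is feasible exactly when $|u(\pi)|\le\gamma/g=2\alpha$. So the baseline gap is $\alpha$. With $f(z)=F(z,v^*)$,
\begin{equation}
\E_{M^*}\Delta(T)=T\big(\alpha-f(0)/2\big).
\label{eq:regf}
\end{equation}
Let $f_j(z)=F(z,(v^*)^{j\leftarrow z})$. We have $10\gamma\le3/4$ and $200T\gamma^2\le N/10$. By Lemma~\ref{lem:growth}, $f$ and all the $f_j$ are bounded by $B=e^{N/10}$ on the disc $|z|\le10\gamma$.

\emph{Within a hyperplane.} For real $z\in[0,\gamma]$, the instance $M(z,(v^*)^{j\leftarrow z})$ is admissible. Let $\varepsilon=\beta e^{-11N}$. By \eqref{eq:costs}, the constraints $(j,\pm1)$ give $\pm gf_j(z)/8\le\varepsilon$. That is,
\[
|f_j(z)|\le\nu:=8\varepsilon/g=2\alpha e^{-11N}.
\]
Apply Lemma~\ref{lem:extra} to $f_j$ with the $3N$ points $l\gamma/(3N)$, $0\le l<3N$, and evaluate at $v^*_j\in[\gamma,2\gamma]$. Since $f_j(v_j^*)=f(v_j^*)$,
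\[
|f(v_j^*)|\le11^{3N}\nu+\tfrac54B\,64^{-N}\qquad\text{for }j=0,\dots,N-1 .
\]

\emph{Across the hyperplanes.} Apply Lemma~\ref{lem:extra} to $f$ with the $N$ points $v^*_j$, and evaluate at zero:
\[
|f(0)|\le11^{4N}\nu+\tfrac54B\big((11/64)^N+4^{-N}\big)\le11^{4N}\nu+\tfrac52e^{-N}.
\]
The last step uses $11/64\le1/4$ and $e^{1/10}/4\le e^{-1}$. The first term is at most $\alpha/2$ because $4\cdot11^4\le e^{11}$. The second is at most $\alpha/2$ because $N\ge\log(5/\alpha)$. Hence $f(0)\le\alpha$, and \eqref{eq:regf} completes the proof.
\end{proof}

\noindent\textbf{Remark.} \emph{The instance $M^*$ does not depend on the learner, so the theorem covers learners designed with $M^*$ in mind. It also covers learners whose guarantee is required only for strictly feasible baselines. Indeed, lowering $\theta$ slightly makes the margin positive, and the bound on $f_j$ follows by continuity.}

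\begin{corollary}\label{cor:sqrtm}
Let $\Lambda\ge4$ and $m\ge14+\log T$. There is a CMDP with $\alpha/\beta=\Lambda$ on which every learner with violation zero at horizon $T$ has
\[
\E\,\Delta(T)\ge\min\big\{T/64,\ 2^{-10}\Lambda\sqrt{\lfloor m/2\rfloor\,T}\big\}.
\]
\end{corollary}
\begin{proof}
Take $N=\lfloor m/2\rfloor$, $\beta=\min\{2^{-9}\sqrt{N/T},\,1/(32\Lambda)\}$ and $\alpha=\Lambda\beta$. Then $\alpha\ge2^{-7}T^{-1/2}$, so $\log(5/\alpha)\le6.5+\frac12\log T\le N$. The other hypotheses of Theorem~\ref{thm:lower} are immediate.
\end{proof}

\subsection{Safety Guarantees for \GCE}

We begin with the gate. The mean of each product $D_Iq(\hat\beta_I)$ is a multiple of $\beta_i$, but the product can be as large as $1/(2b)$ in absolute value. Averaging over $I$ keeps the mean and makes the statistic bounded.

\begin{lemma}\label{lem:gate}
The gate \eqref{eq:gate} always lies in $[-\rho/2,1]$. On an admissible CMDP,
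\[
0\le\E\Phi\le\min\{1,\ 2\ell\beta/b\}.
\]
If $\beta\ge2b$, then $\E\Phi\ge1-me^{-\ell}$.
\end{lemma}
\begin{proof}
\emph{Range.} Consider one statistic $\Psi$ for constraint $i$. Given $x$ and $l\ne I_x$, let $I'$ be $I$ with $I_x$ replaced by $l$. The map $(I,l)\mapsto(I',I_x)$ is an involution that changes the sign of $X_{x,l}-X_{x,I_x}$. Therefore
\[
\Psi-\avg_I\hat\beta_Iq(\hat\beta_I)
=\frac12\avg_I\sum_x\frac{y_0(x)}{n_x}\sum_{l\ne I_x}(X_{x,l}-X_{x,I_x})\big(q(\hat\beta_I)-q(\hat\beta_{I'})\big).
\]
Now $|\hat\beta_I-\hat\beta_{I'}|\le1/n$, and $\log q$ is $(2\ell/b)$-Lipschitz. So $|q(\hat\beta_I)-q(\hat\beta_{I'})|\le(e^{b/2}-1)q(\hat\beta_I)\le b\,q(\hat\beta_I)$, and
\[
\avg_I(\hat\beta_I-b/2)q(\hat\beta_I)\le\Psi\le\avg_I(\hat\beta_I+b/2)q(\hat\beta_I).
\]
For all $u$ we have $(u+b/2)q(u)\le3/4$. The product $(u-b/2)q(u)$ is negative only when $u=b/2-h$ with $h>0$. It then equals $-\frac h{2b}e^{-2\ell h/b}e^{-\ell}\ge-e^{-\ell}$. Thus $\Psi\in[-e^{-\ell},1]$.

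It follows that each of the $m$ factors of $\Phi$ lies in $[1-(1+e^{-\ell})^{4\ell},1]$. For large $c_0$ this interval is contained in $[-\rho/2,1]$, which is closed under multiplication.

\emph{Mean.} For each $I$, the variables $D_I$ and $\hat\beta_I$ are independent and have mean $\beta_i$. The law of $\hat\beta_I$ does not depend on $I$. Hence
\[
\psi_i:=\E\Psi=\beta_i\,\E q(\hat\beta_I)\in\big[0,\ \min\{1,\beta_i/(2b)\}\big].
\]
By independence of the copies, $\E\Phi=\prod_i(1-(1-\psi_i)^{4\ell})$. The $i$th factor lies between $0$ and $\min\{1,4\ell\psi_i\}$, which proves the first bound on $\E\Phi$.

Finally, let $\beta_i\ge2b$. The variance of $\hat\beta_I$ is at most $1/(4n)$. By Chebyshev's inequality, $|\hat\beta_I-\beta_i|\le\beta_i/2$ with probability at least $15/16$, and in that case $q(\hat\beta_I)\ge1/(3\beta_i)$. So $\psi_i\ge1/4$ and $(1-\psi_i)^{4\ell}\le e^{-\ell}$. If this holds for every $i$, then $\E\Phi\ge1-me^{-\ell}$.
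\end{proof}

The next lemma bounds the time needed to gather observations. It uses no mixing assumption on policies other than the baseline.

\begin{lemma}\label{lem:collect}
Let $y\in\Y$ satisfy $y\ge\eta y_0$ with $\eta>0$, and let the integers $n(x)$ satisfy $n(x)\le Ly(x)$. From any state, executing $y$ for $\tau(L,\eta)$ steps visits every $x$ at least $n(x)$ times, except with probability $SAe^{-\ell}$.
\end{lemma}
\begin{proof}
Excursions from a state $s$ are i.i.d.\ with mean length $1/\sum_ay(s,a)$. Start at $s$. By Wald's identity, the first excursion that begins with a move to $s'$ ends at expected time $1/\sum_ay(s,a)P(s'|s,a)$. This is at most $1/\eta$ times the length of the edge $s\to s'$. Summing along paths shows that every expected hitting time is at most $H/\eta$.

Likewise, the $n(s,a)$th excursion that begins with action $a$ ends at expected time $n(s,a)/y(s,a)\le L$. By Markov's inequality, a block of $\lceil2(L+H/\eta)\rceil$ steps meets the quota of a given pair with probability at least $1/2$, from any start. There are $2\ell$ blocks, and a union bound over pairs finishes the proof.
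\end{proof}

A round of Stage 1 lasts at least $b^{-2}$ steps, and episode $k$ lasts at least $L_k\ge w_{k+1}^{-2}$ steps. Hence at most $2(1+\log_2T)$ rounds and episodes begin by time $T$. Every episode that does so has
\begin{equation}
b\ge T^{-1/2}\qquad\text{and}\qquad\eta_k\ge w_k/2\ge T^{-1/2}/2 .
\label{eq:scales}
\end{equation}
Let $\mathcal E$ be the event that the following hold in all of these rounds and episodes.
\begin{enumerate}[label=(\alph*),nosep]
\item Each collection of quotas $n(x)$ by the baseline ends within $\tau(\max_xn(x)/y_0(x),1)$ steps.
\item In each round, $\hat J_0$ and all the $\hat\beta_i$ have error at most $b$.
\item In each episode, $\Phi_k\ge1-e^{-\ell/2}$, the quotas $n_k(x)$ are met, and all estimates at each $x$ have error at most $\sqrt{\ell/\max\{1,n_k(x)\}}$.
\end{enumerate}

\begin{lemma}\label{lem:good}
On an admissible CMDP, $\Pr(\mathcal E^c)\le\min\{\delta,1/(8\ell T)\}$. On $\mathcal E$, every round that begins by time $T$ has $b\ge\beta/8$. Every episode that begins by time $T$ has $2b\le\beta\le8b$ and
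\begin{equation}
\bar c_i^\top(y_k-y_0)\le(1-\eta_k/2)\beta_i\ \text{ for all }i,\qquad J^*-\bar r^\top y_k\le\eta_k(b+2\alpha).
\label{eq:cand}
\end{equation}
\end{lemma}
\begin{proof}
Under (b), stopping at scale $b$ implies $\beta\ge2b$. Not stopping at scale $2b$ implies $\beta<8b$, which also holds trivially for $b=1/2$. This proves the claims about $b$.

Next we bound the probability that a given round or episode contains the first failure of (a)--(c). Lemma~\ref{lem:collect} covers (a). By Hoeffding's inequality, each estimate in (b) or (c) fails with probability at most $2e^{-2\ell}$. Since $\beta\ge2b$, Lemma~\ref{lem:gate} and Markov's inequality give $\Pr(1-\Phi_k>e^{-\ell/2})\le me^{-\ell/2}$. When $\Phi_k\ge1/2$, the measure executed in step 3 dominates both $\eta_ky_0$ and $\frac12(1-\eta_k)z_k$, so Lemma~\ref{lem:collect} covers the quotas $n_k(x)$. These probabilities sum to at most $7mSAe^{-\ell/2}$. Summing over rounds and episodes gives the bound on $\Pr(\mathcal E^c)$ for large $c_0$.

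Now assume $\mathcal E$. We show by induction that $\bar y\in\Y_k$ and that every $y\in\Y_k$ satisfies
\begin{equation}
\bar c_i^\top y\le d_i+w_k\ \text{ for all }i,\qquad \bar r^\top y\ge J^*-(1+\alpha/b)w_k .
\label{eq:inv}
\end{equation}
This is trivial for $k=0$. For the step, first-order optimality of $z_k$ on the convex set $\Y_k$ gives
\[
\sum_x\frac{y(x)}{L_kz_k(x)+1}\le\frac{SA}{L_k}\qquad\text{for all }y\in\Y_k.
\]
Also $\max\{1,n_k(x)\}\ge(L_kz_k(x)+1)/3$. By (c) and the Cauchy--Schwarz inequality, the estimated reward and costs of every $y\in\Y_k$ have error at most $\sqrt{3\ell SA/L_k}=\omega_k$. So $\bar y\in\Y'$, and members of $\Y'$ exceed each budget by at most $2\omega_k\le w_{k+1}$.

Let $y'\in\Y'$ attain $\hat J$. Because $\beta\ge2b$, the mixture $(by'+\omega_ky_0)/(b+\omega_k)$ is feasible. Its reward is at least $\underline J$, so $\underline J\le J^*$, and hence $\bar y\in\Y_{k+1}$. In the other direction, $\hat J\ge J^*-\omega_k$ and $\hat J_0\ge J^*-\alpha-b$ give $\underline J\ge J^*-(4+\alpha/b)\omega_k$. Every $y\in\Y_{k+1}$ therefore has
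\[
\bar r^\top y\ge\underline J-2\omega_k\ge J^*-(6+\alpha/b)\omega_k\ge J^*-(1+\alpha/b)w_{k+1}.
\]
This completes the induction.

Finally, apply \eqref{eq:inv} to $z_k$, and use $(1-\eta_k)w_k=\eta_kb$ and $b\le\beta_i/2$:
\begin{align*}
\bar c_i^\top(y_k-y_0)&\le(1-\eta_k)(w_k+\beta_i)=\eta_kb+(1-\eta_k)\beta_i\le(1-\eta_k/2)\beta_i,\\
J^*-\bar r^\top y_k&\le(1-\eta_k)(1+\alpha/b)w_k+\eta_k\alpha=\eta_k(b+2\alpha).\qedhere
\end{align*}
\end{proof}

On $\mathcal E$ the candidate leaves a fraction of the margin unused. Off $\mathcal E$ the gate limits the expected damage to a multiple of the margin. Both quantities are proportional to $\beta_i$, so the first pays for the second however small $\beta_i$ is.

\begin{theorem}\label{thm:safe}
\GCE{} is both $\delta$-safe and mean-safe.
\end{theorem}
\begin{proof}
Since $\Phi_k\in[-\rho/2,1]$, the measure in step 3 is always a strictly positive element of $\Y$. On $\mathcal E$ it is a convex combination of the feasible measures $y_0$ and $y_k$. At all other times the baseline is run. This proves $\delta$-safety.

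Fix $i$ and $t\le T$. Let $\mathcal H_k$ be generated by the history before step 2 of episode $k$, together with the states and actions of step 2. The event $E_k$ that $t$ falls in step 3 of episode $k$ is $\mathcal H_k$-measurable, and so is $y_k$. Given $\mathcal H_k$, the observations of step 2 are independent and have their true laws. Thus Lemma~\ref{lem:gate} applies to $G_k=\E[\Phi_k\mid\mathcal H_k]$, and
\[
\E\,C_i(\pi_t)-C_i(\pi_0)=\E\sum_k\mathbf 1_{E_k}\,G_k\,\bar c_i^\top(y_k-y_0).
\]
At most one of the events $E_k$ occurs. On $\mathcal E$, the sum is at most $(1-\frac1{4\sqrt T})\beta_i$, by \eqref{eq:scales}, \eqref{eq:cand} and $0\le G_k\le1$. Off $\mathcal E$, it is at most $2\ell\sqrt T\beta_i$, by \eqref{eq:scales}, $0\le G_k\le2\ell\beta_i/b$ and $\bar c_i^\top(y_k-y_0)\le1$. Therefore
\[
\E\,C_i(\pi_t)-C_i(\pi_0)\le\Big(1-\frac1{4\sqrt T}+\frac{2\ell\sqrt T}{8\ell T}\Big)\beta_i=\beta_i .\qedhere
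\]
\end{proof}

\subsection{Regret Analysis and the Minimax Rate}

\begin{theorem}\label{thm:regret}
If $\beta>0$, then with probability at least $1-\delta$ the pseudo-regret of \GCE{} satisfies
\[
\Delta(T)=O\Big(\ell\Big(1+\frac\alpha\beta\Big)\sqrt{SAT}+\alpha\min\Big\{T,\frac{\ell^4m}{\beta^2}\Big\}+\ell^3\Big(H+\frac m\rho\Big)\Big),
\]
with an absolute implied constant. The same bound holds for $\E\,\Delta(T)$. The middle term is at most $\ell^2(\alpha/\beta)\sqrt{mT}$.
\end{theorem}
\begin{proof}
Assume $\mathcal E$. Each baseline step costs $\alpha$. There are $O(\ell)$ collections. Since $b\ge\beta/8$, each of them has $\max_xn(x)/y_0(x)=O(\ell^2m/\beta^2+\ell m/\rho)$. By (a), the number of baseline steps up to time $T$ is
\[
O\big(\ell^4m/\beta^2+\ell^3m/\rho+\ell^2H\big).
\]
It is also at most $T$.

By \eqref{eq:cand} and (c), each time step spent in step 3 costs at most $\eta_k(b+2\alpha)+e^{-\ell/2}$. The terms $e^{-\ell/2}$ add up to at most one. We have $\eta_k\le\eta_k/(1-\eta_k)=w_k/b$ and $\tau_k=O(\ell L_k/(1-\eta_k)+\ell H/\eta_k)$. Hence
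\[
\eta_k(b+2\alpha)\min\{T,\tau_k\}=O\Big(\Big(1+\frac\alpha\beta\Big)\min\Big\{w_kT,\frac{\ell^2SA}{w_k}\Big\}+\ell H\Big).
\]
Summed over $k$, the minima form two geometric series with total $O(\ell\sqrt{SAT})$. The terms $\ell H$ contribute $O(\ell^2H)$. This proves the bound on $\mathcal E$. The event $\mathcal E^c$ adds at most $T\Pr(\mathcal E^c)\le1$ to the expectation. For the last claim, bound the minimum by the geometric mean.
\end{proof}

\noindent\textbf{Remark.} \emph{The same proofs show where the polynomial dependence on $m$ comes from. In each of the following cases, Theorem~\ref{thm:regret} holds with $m$ replaced by $1$ outside $\ell$.}
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Only $\delta$-safety is required. Omit step 2 and take $\Phi_k=1$.}
\item \emph{A lower bound $\beta_0>0$ on the margin is known. Do as in (i) with $\delta\le\beta_0/(4\sqrt T)$. The unused margin then pays for $\mathcal E^c$, which gives mean-safety on instances with $\beta\ge\beta_0$.}
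\item \emph{The $m$ costs are known to be independent given the pair. The $m$ factors of \eqref{eq:gate} can then share their observations.}
\end{enumerate}

\smallskip
Combining our bounds with the usual argument of \citet{auer2002} for the term in $SA$ gives the minimax rate.

\begin{corollary}\label{cor:minimax}
Let the initial state, the kernel and the baseline be uniform, and let all budgets be $1/2$. Let $A\ge8$ be even, $\Lambda\ge4$ and $T\ge m(SA)^3$. Over CMDPs with $\beta>0$ and $\alpha/\beta\le\Lambda$, the minimax expected regret of mean-safe learners is
\[
\widetilde\Theta\Big(\min\big\{T,\ \Lambda\sqrt{(SA+m)T}\big\}\Big),
\]
where the tilde hides powers of $\log T$. The same holds for learners with violation zero.
\end{corollary}
\begin{proof}
Here $H\le S^2$ and $\rho=1/(SA)$, so $H+m/\rho\le2\sqrt{(SA+m)T}$. Theorems~\ref{thm:safe} and~\ref{thm:regret} with $\delta=1/T$ give the upper bound. Corollary~\ref{cor:sqrtm} gives the lower bound in $m$ unless $m<14+\log T$, in which case $m$ is absorbed by the tilde. It remains to prove the lower bound in $SA$.

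Let $\kappa=1/(2\Lambda)$ and $\zeta=\min\{\kappa,\frac1{10}\sqrt{SA/T}\}$. Keep the labels and rewards of Section~\ref{sec:lower}, and use one Bernoulli cost, with all other costs zero. Its mean is $\frac12-3\kappa$ on negative actions and $\frac12+\kappa$ on positive actions. The exception is one special positive action per state, where the mean is $\frac12+\kappa-\zeta$. Then $\beta\ge\kappa$, $\alpha\le1/2$, and
\[
J^*=\frac{3\kappa}{4\kappa-\zeta}\ge\frac34+\frac{3\zeta}{16\kappa}.
\]
Let $p$ and $p'$ be the expected time averages of the mass that $y_{\pi_t}$ puts on positive actions and on special actions. Zero violation means $4\kappa p-\zeta p'\le3\kappa$.

Choose the special actions independently and uniformly. Fix a state $s$, and compare with the instance that has no special action at $s$. The state is visited $T/S$ times in expectation, and one observation of the special action has Kullback--Leibler divergence at most $5\zeta^2$. By the inequalities of Pinsker and Jensen, the expected time-averaged probability of the special action at $s$ is at most
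\[
2/A+\sqrt{5\zeta^2T/(SA)}\le1/2.
\]
So some choice of special actions has $p'\le1/2$. For that choice $p\le\frac34+\frac{\zeta}{8\kappa}$, and the regret is at least $T\zeta/(16\kappa)=\min\{T/16,\ \Lambda\sqrt{SAT}/80\}$.
\end{proof}

\subsection{The Case of Constrained Multi-Armed Bandits}

With one state, $\E\,C_i(\pi_t)$ is the expectation of the cost actually incurred in round $t$. Likewise, $\E\,\Delta(T)$ is the ordinary expected regret. Theorem~\ref{thm:lower} then gives regret linear in $m$ for two arms and a constant margin.

\begin{corollary}
For every $m\ge16$ there is a two-armed bandit, with a uniform baseline of margin $1/128$, on which every mean-safe learner has $\E\,\Delta(T)\ge\frac1{64}\min\{T,\lfloor m/16\rfloor\}$ for every horizon $T$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\alpha=1/32$, $\beta=1/128$ and $N=\lfloor m/2\rfloor$ to the first $\min\{T,\lfloor m/16\rfloor\}$ rounds. Each later round has nonnegative expected regret, because $\E\,y_{\pi_t}$ is feasible for \eqref{eq:lp}.
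\end{proof}

Two arms also suffice to show that full support cannot be dropped. Nor can $\rho$ be removed from the logarithm in the leading terms of Theorem~\ref{thm:regret} at no other cost.

\begin{proposition}\label{prop:support}
Consider two arms, one constraint with budget $1/2$, and a baseline that pulls the first arm with probability $\rho\ge0$. Suppose that $\nu=\rho+4\varepsilon\le(4T)^{-4}$. There is an instance with $\alpha/\beta=4$ on which every learner with violation at most $\varepsilon$ has
\[
\E\,\Delta(T)\ge\min\big\{T/4,\ \sqrt{T\log(1/\nu)/3}\big\}.
\]
In particular, the regret is at least $T/4$ when $\rho=\varepsilon=0$.
\end{proposition}
\begin{proof}
Let the first arm have reward one and the second reward zero. In instance $\theta$, the cost of arm $a$ is Bernoulli with mean $\frac12-\theta+\frac14(\mathbf 1\{a=1\}-\rho)$. For $\theta\in[0,\frac18]$ we have $\beta=\theta$, $J^*=\rho+4\theta$ and $\alpha=4\theta$.

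Let $U=\frac1T\sum_{t\le T}\pi_t(1)$. The guarantee at $\theta=0$ gives $\E_0U^2\le\E_0U\le\nu$. Under instance $0$, the likelihood ratio of instance $\theta$ has second moment at most $(1+16\theta^2/3)^T$. By the Cauchy--Schwarz inequality, $\E_\theta U\le\sqrt\nu\,e^{3T\theta^2}$. Take $\theta=\min\{\frac18,\sqrt{\log(1/\nu)/(12T)}\}$. Then $\E_\theta U\le\nu^{1/4}\le1/(4T)\le2\theta$, so the regret is at least $2\theta T$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With a known kernel and a feasible baseline of full support, a learner can meet every budget exactly in expectation without knowing the margin. The optimal regret is $\sqrt{(SA+m)T}$, up to logarithms and the ratio $\alpha/\beta$. An extra constraint therefore costs as much as an extra state-action pair, whereas under $\delta$-safety it enters only through a logarithm.

The results have several limitations. The lower bound uses dependent costs, and it reaches order $\sqrt{mT}$ only when the tolerated violation is exponentially small in $m$. For a larger tolerance $\varepsilon$, Theorem~\ref{thm:lower} applies with $N$ of order $\log(\beta/\varepsilon)$. As in \citet{zheng2020}, we charge each step the long-run reward and costs of the policy in force. With more than one state, this ignores the transients that follow a change of policy. We have not tried to compute the gate efficiently or to optimize the logarithmic factors.

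Finally, the known kernel is what lets us move along a line of occupation measures and cancel an expected cost exactly. We do not know whether mean-safety with an unknown margin is compatible with sublinear regret when the kernel must also be learned.

\begin{thebibliography}{99}

\bibitem[Altman(1999)]{altman1999}
E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Chen et~al.(2022)]{chen2022}
L.~Chen, R.~Jain, and H.~Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. In \emph{ICML}, 2022. arXiv:2202.00150.

\bibitem[Gangrade et~al.(2024)]{gangrade2024}
A.~Gangrade, T.~Chen, and V.~Saligrama. Safe linear bandits over unknown polytopes. In \emph{COLT}, 2024. arXiv:2209.13694.

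\bibitem[Genalti et~al.(2025)]{genalti2025}
G.~Genalti, F.~E. Stradi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Data-dependent regret bounds for constrained MABs. arXiv:2505.20010, 2025.

\bibitem[Hutchinson et~al.(2024)]{hutchinson2024}
S.~Hutchinson, B.~Turan, and M.~Alizadeh. Directional optimism for safe linear bandits. In \emph{AISTATS}, 2024.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[Lehmann(1952)]{lehmann1952}
E.~L. Lehmann. Testing multiparameter hypotheses. \emph{Annals of Mathematical Statistics}, 23(4):541--552, 1952.

\bibitem[Linnik(1968)]{linnik1968}
Yu.~V. Linnik. \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society, 1968.

\bibitem[Liu et~al.(2021a)]{liu2021cmdp}
T.~Liu, R.~Zhou, D.~Kalathil, P.~R. Kumar, and C.~Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. In \emph{NeurIPS}, 2021. arXiv:2106.02684.

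\bibitem[Liu et~al.(2021b)]{liu2021bandit}
X.~Liu, B.~Li, P.~Shi, and L.~Ying. An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. In \emph{NeurIPS}, 2021.

\bibitem[Nacu and Peres(2005)]{nacu2005}
\c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15(1A):93--115, 2005.

\bibitem[Pacchiano et~al.(2021)]{pacchiano2021}
A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, and H.~Jiang. Stochastic bandits with linear constraints. In \emph{AISTATS}, 2021. arXiv:2006.10185.

\bibitem[Stein(1986)]{stein1986}
C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem[Wei et~al.(2022)]{wei2022}
H.~Wei, X.~Liu, and L.~Ying. Triple-Q: A model-free algorithm for constrained reinforcement learning with sublinear regret and zero constraint violation. In \emph{AISTATS}, 2022.

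\bibitem[Wei et~al.(2025)]{wei2025}
Y.~Wei, X.~Li, and L.~F. Yang. Near-optimal sample complexity bounds for constrained average-reward MDPs. arXiv:2509.16586, 2025.

\bibitem[Yu et~al.(2026)]{yu2026}
K.~Yu, S.~Bae, and D.~Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

\bibitem[Zheng and Ratliff(2020)]{zheng2020}
L.~Zheng and L.~J. Ratliff. Constrained upper confidence reinforcement learning. In \emph{L4DC}, 2020. arXiv:2001.09377.

\bibitem[Zuo and Stradi(2026)]{zuo2026}
Q.~Zuo and F.~E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

\end{thebibliography}
\end{document}
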